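\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\tu}{\tilde{\mathbf{u}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Short proofs of the advantage of quantum control\\
in many-body Hamiltonian learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dutkiewicz, O'Brien and Schuster showed that a many-body Hamiltonian can be
learned to precision $\epsilon$ in total evolution time
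$T=\mathcal O(\epsilon^{-1})$ with continuous quantum control, while
$T=\Omega(\epsilon^{-2})$ is needed without control for broad classes of
Hamiltonians, among them those obeying the eigenstate thermalization hypothesis.
We give short, self-contained proofs of both sides of this separation.
The upper bound follows from one inequality between the $p$th moment of the
error after a round of experiments and the $2p$th moment before it. No failure
events are tracked, and the resulting time does not depend on the system size.
The lower bound for thermalizing systems follows by perturbing along an operator
whose thermal average vanishes on a grid of temperatures. It needs neither a
genus expansion nor low-rank approximations of the Fisher information matrix.
A variant removes the original assumption on temperature derivatives.
\end{abstract}

The cost of learning a Hamiltonian from its dynamics is naturally measured by
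the total time $T$ for which it acts. Averaging short experiments gives an error
$\epsilon\sim T^{-1/2}$, the standard quantum limit. Long coherent experiments
can at best give $\epsilon\sim T^{-1}$, the Heisenberg limit.

Dutkiewicz, O'Brien and Schuster (DOS)~\cite{DOS} proved that in many-body
systems the attainable rate depends on whether the evolution can be controlled.
Their result consists of an algorithm that reaches the Heisenberg limit with
static control terms, and two no-go theorems for experiments without control.
The analysis of the algorithm invokes a learning theorem of Haah, Kothari and
Tang~\cite{HKT} and then accounts for every round in which that subroutine might
fail. The no-go theorem for thermalizing systems develops a theory of low-rank
approximations for vectors of operators, and sums the Wick contractions of a
random band matrix over all genera.

In this work, we reprove all three theorems without this machinery. The
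algorithm is analyzed with a second-order Taylor bound and one induction. Both
no-go theorems follow from the one-parameter Cram\'er--Rao argument. Apart from
textbook analysis and probability, the only result that the proofs quote is the
Golden--Thompson inequality.

\section{Background and problem definition}

We use the setting of Ref.~\cite{DOS}. The unknown Hamiltonian is
\begin{equation}
H(\bu)=\sum_{a=1}^{N_p}u_aP_a,\qquad |u_a|\le1,
\end{equation}
where the $P_a$ are known, distinct, non-identity Pauli operators on $N$ qubits,
each of weight $\mathcal O(1)$. Write $b\sim a$ when the supports of $P_a$ and
$P_b$ meet, including $b=a$, and let $\kappa=\max_a|\{b:b\sim a\}|$. The
Hamiltonian is \emph{low-intersection} if $\kappa=\mathcal O(1)$.

An experiment prepares a state, evolves it and measures it. Under
\emph{continuous control} the evolution is $e^{-iH(\bu+\bc)t}$, for a time $t$
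and a vector $\bc\in[-1,1]^{N_p}$ chosen by the learner. Under \emph{discrete
control} it is
\begin{equation}\label{eq:discrete}
V_Le^{-iH(\bu)\tau_L}\cdots V_1e^{-iH(\bu)\tau_1},
\qquad \tau_l\ge0,\qquad t=\sum_l\tau_l,
\end{equation}
where the unitaries $V_l$ may involve ancillas. \emph{No control} is the case
$L=1$. A protocol chooses experiments adaptively, spends time at most $T$ in
total, and outputs an estimate $\tu$. Its error is the maximum root-mean-square
(RMS) error
\begin{equation}
\epsilon=\max_a\big[\E(\tilde u_a-u_a)^2\big]^{1/2}.
\end{equation}
As in Ref.~\cite{DOS}, the lower bounds concern unbiased estimates and allow
arbitrary states and measurements.

\section{Results}

The three statements below correspond to Theorems 1--3 of Ref.~\cite{DOS}.
Formal versions and complete proofs are in the appendices.

\begin{theorem}[informal]\label{thm:one}
With continuous control, product states and product-basis measurements, $\bu$
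can be learned to maximum RMS error $\epsilon$ in total time
$T\le512\kappa^2/\epsilon$.
\end{theorem}

The bound in Ref.~\cite{DOS} is
$\mathcal O(\mathrm{poly}(\kappa)\log N/\epsilon)$, so the shorter proof also
saves a logarithm. As there, each round uses the control to cancel the current
estimate. We then read off the remainder from a difference quotient at time $t$,
averaged over $M$ shots. If $e_p$ is the largest $L^p$ norm of a coordinate of
the error, one round gives
\begin{equation}\label{eq:idea}
e_p^{\mathrm{new}}\le\kappa t\,\big(e_{2p}^{\mathrm{old}}\big)^2
+\frac1t\sqrt{\frac pM}.
\end{equation}
Thus accuracy $\eta$ in $L^p$ follows from accuracy $4\eta$ in $L^{2p}$ at cost
$\mathcal O(\kappa^2p/\eta)$. Each earlier round costs half as much as the next,
and the theorem follows (Appendix~\ref{app:alg}). The inequality holds however
bad the old estimate happens to be, so there is no notion of a failed round.

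The lower bounds come from a single criterion (Appendix~\ref{app:prelim}): a
direction $\bv$ is standard quantum limited if the time integral of $H(\bv)$ in
the Heisenberg picture has norm $\mathcal O(\sqrt t)$. The first application is
immediate (Appendix~\ref{app:iso}).

\begin{theorem}[informal]\label{thm:two}
If moving $\bu$ in the direction $\bv$ preserves the spectrum to first order,
then estimating $\bv\cdot\bu$ to RMS error $\epsilon$ under discrete control
requires $LT=\Omega(\epsilon^{-2})$.
\end{theorem}

The second concerns the eigenstate thermalization hypothesis (ETH).

\begin{theorem}[informal]\label{thm:three}
Let $N_p=\Omega(N)$, and let $H(\bu)$ obey the ETH on a fixed range of inverse
temperatures containing the states that the protocol accesses. Then learning
$\bu$ under discrete control requires $LT\ge\epsilon^{-2}/\mathrm{poly}(N)$, as
long as $T\le e^{cN}$ for a suitable constant $c>0$.
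\end{theorem}

In the energy basis, the ETH writes $H(\bv)$ as a thermal diagonal plus a random
matrix. The time integral of the random part has row variances $\mathcal O(t)$.
The Golden--Thompson inequality turns this into a norm bound at the price of a
logarithm of the dimension. That logarithm is only $\mathcal O(N)$, which the
theorem can afford. For the diagonal, we choose $\bv$ so that
$\langle H(\bv)\rangle_\beta$ vanishes on a grid of temperatures. Rolle's
theorem then makes it small between the grid points. This recovers the
inequality of DOS under their bound on temperature derivatives
(Appendix~\ref{app:eth}). Using the Schwarz lemma in place of Rolle's theorem
shows that the derivative bound can be dropped (Appendix~\ref{app:free}).

\section{Comparison to previous work}

\textbf{Heisenberg-limited algorithms:}
Cancelling the current estimate and lengthening the evolution is the strategy of
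DOS, who build on robust phase estimation~\cite{KLY} and few-parameter
feedback~\cite{YF}. The simplest earlier route to Theorem~\ref{thm:one} that we
know is in the overview of Bakshi, Liu, Moitra and Tang~\cite[Sec.~1.2]{BLMT}.
They observe that derivative estimation~\cite{ZYLB} can replace the subroutine
of Ref.~\cite{HKT}. Our Lemma~\ref{lem:signal} is their calculation with an
explicit remainder, and measuring terms in parallel by colouring is
standard~\cite{HKT,HTFS}. They keep the outer loop of DOS. To bound the RMS
error, that loop needs a union bound over the terms, a schedule of failure
probabilities, a bound on the damage after a failure, and a sum over the first
failed round. Eq.~\eqref{eq:idea} replaces these four steps. A cost per
coefficient independent of $N$ was known under discrete control~\cite{HTFS}.
Refs.~\cite{BZMT,SLMT} treat the harder setting of static single-qubit control.

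\textbf{Lower bounds without control:}
The mechanism of Theorem~\ref{thm:two} appears in Refs.~\cite{PB,YF,DOS}, and we
only shorten the calculation. Later lower bounds~\cite{BZMT,ZG,GMCCH} use
explicit hard families of Hamiltonians and can accommodate biased estimators.
They do not address a general thermalizing Hamiltonian, and we know of no proof
of Theorem~\ref{thm:three} other than the original.

\textbf{Random matrices and thermalization:}
The split into diagonal and off-diagonal parts, and the insight that the
diagonal parts nearly span a space of low dimension, are due to DOS. The
Golden--Thompson argument, which we reproduce in full, is
Oliveira's~\cite{Oli} refinement of the method of Ahlswede and
Winter~\cite{AW}. Dymarsky~\cite{Dym} related norms of ETH band matrices to
autocorrelation functions, Chen and Brand\~ao~\cite{CB} combined the ETH with
matrix concentration, and Pavlov et al.~\cite{Pav} found linear growth of the
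Fisher information in a random matrix model.

\section{Discussion}

The shorter proofs give two improvements. The upper bound loses its dependence
on $N$. The ETH bound no longer needs control of temperature derivatives, so the
clustering estimates that Ref.~\cite[App.~D.6]{DOS} uses to justify that
assumption become unnecessary.

There are also two costs, neither of which affects the theorem statements. Our
algorithm performs $\mathcal O(\kappa^3\epsilon^{-1/2})$ experiments, where that
of DOS performs polylogarithmically many. Our random matrix estimate loses a
factor polynomial in $N$, which enters a prefactor that DOS also specify only as
$\mathrm{poly}(N)$. Finally, we inherit their formulation of the ETH, including
its truncation to an energy window. It would be interesting to replace the
Gaussian ansatz by a deterministic condition on low-order correlation functions.

\appendix

\section{Preliminaries}\label{app:prelim}

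We write $\norm{\cdot}$ for the spectral norm of an operator or the Euclidean
norm of a vector, and $\norm{Z}_{L^p}=(\E|Z|^p)^{1/p}$. Let $H=H(\bu)$ be the
true Hamiltonian, and define
\begin{equation}
A_t(V)=\int_0^t e^{iHs}Ve^{-iHs}\,ds .
\end{equation}
A protocol is unbiased if $\E\tu$ equals the true parameter throughout a
neighbourhood of $\bu$. The following lemma is the usual Cram\'er--Rao
argument~\cite{BC} along one direction. We write outcomes as discrete; for
continuous outcomes, sums become integrals under the customary regularity
conditions.

\begin{lemma}\label{lem:CR}
Let $\bv\in\mathbb R^{N_p}$ be a unit vector with
$\norm{A_t(H(\bv))}\le\sqrt{Ft}+\mu t$ for $0\le t\le T$, where $F,\mu\ge0$.
Every unbiased protocol under discrete control, with at most $L$ segments per
experiment and total time at most $T$, satisfies
\begin{equation}
\norm{\bv\cdot(\tu-\bu)}_{L^2}\ge\frac1{2(\sqrt{FLT}+\mu T)}.
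\end{equation}
\end{lemma}

\emph{Proof---}Let a dot denote the derivative along $\bv$. Consider one
experiment of duration $t$, with purified final state $\psi$. By Duhamel's
formula, the derivative of $e^{-iH\tau}$ is $-ie^{-iH\tau}A_\tau(H(\bv))$. The
product rule in Eq.~\eqref{eq:discrete} therefore gives
\[
\norm{\dot\psi}\le\sum_l\big(\sqrt{F\tau_l}+\mu\tau_l\big)\le\sqrt{FLt}+\mu t.
\]
The outcome probabilities are $p_m=\norm{M_m\psi}^2$, with
$\sum_mM_m^\dagger M_m=1$. Hence
$|\dot p_m|\le2\sqrt{p_m}\,\norm{M_m\dot\psi}$, and the Fisher information
$\sum_m\dot p_m^2/p_m$ is at most $4\norm{\dot\psi}^2$.

Let $Z$ be the derivative of the log-likelihood of the whole record. It is a sum
of one term $\dot p_m/p_m$ for each experiment $x$, and each term has mean zero
given the past. So $\E Z=0$ and
\[
\E Z^2\le4\,\E\sum_x\big(\sqrt{FLt_x}+\mu t_x\big)^2
\le4\big(\sqrt{FLT}+\mu T\big)^2 .
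\]
Differentiating the unbiasedness condition gives $\E[\bv\cdot(\tu-\bu)\,Z]=1$.
The Cauchy--Schwarz inequality finishes the proof.\qed

\section{Reaching the Heisenberg limit with continuous quantum control}
\label{app:alg}

\subsection{A single round of experiments}

For each $a$, choose a single-qubit Pauli operator $Q_a$ that anticommutes with
$P_a$, and put $Q_a'=iP_aQ_a$. Up to a sign, $Q'_a$ is a Pauli operator with the
same support as $P_a$. Greedy colouring splits the terms into at most $\kappa$
classes, with disjoint supports inside each class.

The \emph{experiment for a class} is as follows. Prepare a uniformly random
element of a product basis that diagonalizes all $Q'_a$ in the class. Evolve for
time $t$ under $H(\bw)$, where $\bw=\bu+\bc$. Measure all $Q_a$ in the class.
Let $y_a=\pm1$ be the outcome of $Q_a$ times the initial eigenvalue of $Q_a'$.

\begin{lemma}\label{lem:signal}
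For every $\bw\in\mathbb R^{N_p}$ and every $t>0$,
\[
\Big|\frac{\E y_a}{2t}-w_a\Big|\le t\sum_{b\sim a}w_b^2 .
\]
\end{lemma}

\emph{Proof---}Let $K=H(\bw)$ and $\tr=2^{-N}\Tr$. Averaging over the initial
state gives $\E y_a=f(t)$, where $f(s)=\tr(Q_a'e^{iKs}Q_ae^{-iKs})$. We have
$f(0)=0$. Since $i[Q_a,Q'_a]=2P_a$, we have $f'(0)=2\tr(KP_a)=2w_a$. By
cyclicity of the trace,
\[
f''(s)=\tr\big([K,Q'_a]\,e^{iKs}[K,Q_a]e^{-iKs}\big).
\]
For $Q=Q_a$ or $Q'_a$, the commutator $[K,Q]$ is a sum of terms $2w_bP_bQ$ over
some of the $b\sim a$. These terms are orthogonal, so
$\tr([K,Q]^\dagger[K,Q])\le4\sum_{b\sim a}w_b^2$. By Cauchy--Schwarz,
$|f''(s)|\le4\sum_{b\sim a}w_b^2$ for all $s$. Now apply Taylor's theorem.\qed

We also use a standard bound on the mean $\bar y$ of $M$ independent copies
$y_1,\dots,y_M$ of a $\pm1$ variable. For even $p$,
\begin{equation}\label{eq:noise}
\norm{\bar y-\E\bar y}_{L^p}\le2\sqrt{p/M}.
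\end{equation}
Indeed, by Jensen's inequality it suffices to bound $\E(\sum_i(y_i-y_i'))^p$,
where the $y_i'$ are further independent copies. By symmetry, only monomials
whose indices can be paired up contribute. There are at most
$(p-1)!!\,M^{p/2}\le(pM)^{p/2}$ of these, and each is at most $2^p$.

\subsection{The recursion on moments}

\begin{algorithm}\label{alg}
$\mathrm{Learn}(p,\eta)$, for an even integer $p\ge2$ and a precision $\eta>0$:
\begin{enumerate}
\item If $\eta\ge1$, return $\mathbf0$.
\item Let $\tu=\mathrm{Learn}(2p,4\eta)$.
\item With $\bc=-\tu$ and $t=1/(32\kappa\eta)$, run the experiment for each
class $M=(64\kappa)^2p$ times. Let $\bar y_a$ be the mean of the values $y_a$.
\item Return the numbers $\tilde u_a+\bar y_a/(2t)$, each clipped to $[-1,1]$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Every coordinate of the output of $\mathrm{Learn}(p,\eta)$ has $L^p$ error at
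most $\eta$, and the total evolution time is at most $256\kappa^2p/\eta$.
\end{theorem}

\noindent Taking $p=2$ gives Theorem~\ref{thm:one}, and hence the guarantee of
Ref.~\cite[Thm.~16]{DOS}.

\emph{Proof---}We use induction on the depth of the recursion. The case
$\eta\ge1$ holds because $|u_a|\le1$. Otherwise, $\bw=\bu-\tu$ satisfies
$\norm{w_b}_{L^{2p}}\le4\eta$ for all $b$. Clipping keeps the controls
admissible and cannot increase the error. Apply Lemma~\ref{lem:signal} and
Eq.~\eqref{eq:noise} conditionally on $\bw$, and then the triangle inequality in
$L^p$:
\[
\Big\lVert\frac{\bar y_a}{2t}-w_a\Big\rVert_{L^p}
\le t\sum_{b\sim a}\norm{w_b}_{L^{2p}}^2+\frac1t\sqrt{\frac pM}
\le\frac\eta2+\frac\eta2 .
\]
Step 3 takes time at most $\kappa Mt=128\kappa^2p/\eta$. Step 2 takes time at
most $256\kappa^2(2p)/(4\eta)=128\kappa^2p/\eta$.\qed

\emph{Remark on bias.} The problem definition in Ref.~\cite{DOS} asks for an
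unbiased estimate, although the analysis of the algorithm there bounds only the
RMS error. If time is counted in expectation, the method of Rhee and
Glynn~\cite{RG} removes the bias. Let
$\tu^{(j)}=\mathrm{Learn}(2,4^{-j}\epsilon)$, draw $J\ge1$ independently with
probability $q_J=7\cdot8^{-J}$, and output
$\tu^{(0)}+(\tu^{(J)}-\tu^{(J-1)})/q_J$. The mean telescopes to $\bu$. Each
coordinate of the correction has second moment at most
$\sum_j(5\cdot4^{-j}\epsilon)^2/q_j<4\epsilon^2$, so the RMS error is at most
$3\epsilon$. The expected time is $\mathcal O(\kappa^2/\epsilon)$, because
$\sum_jq_j4^j=7$.

\section{Standard quantum limit along isospectral directions}\label{app:iso}

\begin{theorem}\label{thm:iso}
Let $H(\bu)=W^\dagger DW$, with $W$ unitary, $D$ diagonal, and both
differentiable along a unit vector $\bv$. Suppose $\partial_\bv D=0$. Under
discrete control, an unbiased estimate of $\bv\cdot\bu$ with RMS error
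$\epsilon$ satisfies
\[
\epsilon^2\ge\frac1{8\norm{\partial_\bv W}\,\norm{H(\bv)}\,LT}.
\]
In particular, $L=\mathcal O(T^\alpha)$ forces
$T=\Omega(\epsilon^{-2/(1+\alpha)})$.
\end{theorem}

\noindent This gives Theorem~\ref{thm:two} and Ref.~\cite[Thm.~18]{DOS}.

\emph{Proof---}With $K=W^\dagger\partial_\bv W$ we have
$H(\bv)=\partial_\bv H=[H,K]$. Hence
$A_t(H(\bv))=-i(e^{iHt}Ke^{-iHt}-K)$, which has norm at most
$2\norm{\partial_\bv W}$. Its norm is also at most $t\norm{H(\bv)}$. Multiply
the two bounds and apply Lemma~\ref{lem:CR} with
$F=2\norm{\partial_\bv W}\norm{H(\bv)}$ and $\mu=0$. (The proof of that lemma
uses unbiasedness only for $\bv\cdot\tu$.)\qed

\section{Standard quantum limit for thermalizing Hamiltonians}\label{app:eth}

\subsection{The eigenstate thermalization hypothesis}

We restate the assumptions of Ref.~\cite[Def.~19]{DOS}. Let $|E_i\rangle$ be an
eigenbasis of $H$, let $\omega_{ij}=E_i-E_j$, and let
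$\langle\cdot\rangle_\beta$ be the Gibbs average for $H$. Define $\beta(E)$ by
$\langle H\rangle_{\beta(E)}=E$. Fix a range $[\beta_1,\beta_2]$ of length
$\Delta>0$, and call the span of the $|E_i\rangle$ with $\beta(E_i)$ in this
range the \emph{window}. As in Ref.~\cite[App.~D.3]{DOS}, to say that a protocol
accesses only the window means that matrix elements involving other eigenstates
are set to zero. Accordingly, every argument of $A_t$ below is compressed to the
window.

The ETH models $P_a$ on the window by $D_a+X_a$, where
\begin{equation}
D_a=\sum_i\langle P_a\rangle_{\beta(E_i)}|E_i\rangle\langle E_i|,\qquad
X_a=\sum_{i\ne j}\sigma^a_{ij}\,r^a_{ij}\,|E_i\rangle\langle E_j| .
\end{equation}
Here $\sigma^a_{ij}=\sigma^a_{ji}\ge0$ is the deterministic envelope, usually
written $e^{-S/2}|f|$. For each $a$, the $r^a_{ij}=\overline{r^a_{ji}}$ with
$i<j$ are independent standard Gaussians, real or complex. No independence
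between different $a$ is needed. The envelope encodes the connected
autocorrelation function,
\begin{equation}
G^c_a(s;E_i)=\sum_{j\ne i}(\sigma^a_{ij})^2e^{i\omega_{ij}s},
\end{equation}
where the sum may also include states outside the window.

\begin{definition}\label{def:eth}
$H$ obeys the ETH on $[\beta_1,\beta_2]$ if there is a constant
$1\le C=\mathrm{poly}(N)$ such that, for all $a$, all $t\ge0$ and all
$|E_i\rangle$ in the window,
\begin{enumerate}
\item $\norm{A_t(P_a-D_a-X_a)}\le C$, and
\item $\mathrm{Re}\int_0^tG_a^c(s;E_i)\,ds\le C$.
\end{enumerate}
\end{definition}

Condition 1 refers to a draw of the Gaussians. Here, as in Ref.~\cite{DOS},
conclusions hold unless this draw lies in a small exceptional set. DOS also
assume an exponentially large density of states. We use this only in a remark in
Appendix~\ref{app:off}, to shrink the exceptional set further.

\subsection{Formal statement and proof of Theorem~\ref{thm:three}}

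Put
\begin{equation}
F(T)=64\,C^2N_p\,[N+\ln(1+T)],
\end{equation}
and fix a number $F^*\ge1$ with $F^*\ge4F(4^{N_p}F^*)$. Since $F$ grows only
logarithmically, we can take
$F^*=\mathcal O(C^2N_p(N+N_p+\ln C))=\mathrm{poly}(N)$, independently of $T$.

\begin{theorem}\label{thm:eth}
Let $H$ obey the ETH on $[\beta_1,\beta_2]$. Outside a set of draws of
probability at most $2^{-N}$, the following holds for every unbiased protocol
that accesses only the window, uses at most $L$ segments per experiment, and has
total time at most $T$.
\begin{enumerate}
\item[(a)] Let $N_p\ge16$. Suppose that, for some $B>0$ and $\gamma\ge0$,
\begin{equation}\label{eq:deriv}
|\partial_\beta^n\langle P_a\rangle_\beta|\le n!\,(n^\gamma B)^n
\qquad\text{for all $a$, $n\ge1$ and $\beta\in[\beta_1,\beta_2]$}.
\end{equation}
Put $\xi=\max\{0,\log_2\sqrt{N_pT/F^*}\}$ and
$R=\max\{\xi,\,2B\Delta\xi^{\gamma+1}\}$. If $R<N_p$, then
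\begin{equation}\label{eq:a}
\epsilon\ge\frac1{2\sqrt{F^*LT}}\sqrt{1-\frac R{N_p}} .
\end{equation}
\item[(b)] With no assumption on derivatives, and for every $T$,
\begin{equation}\label{eq:b}
\epsilon\ge\frac1{4\big(\sqrt{F(T)LT}+\mu_0T\big)},\qquad
\mu_0=2\sqrt{N_p}\;2^{-N_p/(24\Delta+8)} .
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) is the inequality of Ref.~\cite[Thm.~25]{DOS}. There $R$ is written as
$2B\Delta\xi^{\gamma+1}$. The proof there divides the temperature range into
$2B\Delta\xi^\gamma$ intervals, so it takes this number to be at least one, and
then the two expressions agree. The condition $N_p\ge16$ only fixes a constant.
Without it, the proof below gives Eq.~\eqref{eq:a} up to a factor $4$, on
treating $T\le16F^*$ as the first case.

Part (b) extends the range of times. For $\Delta=\mathcal O(1)$, it gives
$\epsilon\ge1/(8\sqrt{F(T)LT})$ for all $T\le\mu_0^{-2}=e^{\Theta(N_p)}$, which
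is Theorem~\ref{thm:three}. Part (a) reaches
$\ln T\sim N_p^{1/(\gamma+1)}$.\footnote{For $N_p=\Omega(N^c)$, the statement in
Ref.~\cite{DOS} excludes the Heisenberg limit up to
$\ln T\sim N^{2c/(\gamma+1)}$, while its proof arrives at $N^{c/(\gamma+1)}$.
Part (b) applies in both ranges. For $\Delta=\mathcal O(1)$ and any
$\ln T\le\mathrm{poly}(N)$, it shows that $\epsilon T\le\mathrm{poly}(N)$
requires $L\ge T/\mathrm{poly}(N)$.}

\emph{Proof---}We use Lemmas~\ref{lem:off}, \ref{lem:diag} and~\ref{lem:free},
proved below; the last is needed only for part (b). Suppose
$\mathcal V\subseteq\mathbb R^{N_p}$ is a subspace whose unit vectors satisfy
$|\langle H(\bv)\rangle_\beta|\le\mu$ throughout $[\beta_1,\beta_2]$. For such
$\bv$, the operator $\sum_av_aD_a$ has norm at most $\mu$. Lemma~\ref{lem:off}
and $\sum_a|v_a|\le\sqrt{N_p}$ then give, for $t\le T$,
\[
\norm{A_t(H(\bv))}\le\sum_a|v_a|\,\norm{A_t(P_a-D_a)}+\mu t
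\le\sqrt{F(T)\,t}+\mu t .
\]
Apply Lemma~\ref{lem:CR} to each vector of an orthonormal basis of $\mathcal V$.
The squared errors add up to at most $\E\norm{\tu-\bu}^2\le N_p\epsilon^2$, so
\begin{equation}\label{eq:core}
\epsilon\ge\frac{\sqrt{\dim\mathcal V/N_p}}{2\big(\sqrt{F(T)LT}+\mu T\big)} .
\end{equation}
Taking $\mathcal V$ from Lemma~\ref{lem:free} proves (b).

For (a), suppose first that $T\le F^*$. Then
$\norm{A_t(P_1)}\le t\le\sqrt{F^*t}$ for $t\le T$, and Lemma~\ref{lem:CR} gives
Eq.~\eqref{eq:a} directly. Otherwise $2<\xi<N_p$. The upper bound on $\xi$ gives
$T\le4^{N_p}F^*$, so $F(T)\le F^*/4$. Lemma~\ref{lem:diag} supplies $\mathcal V$
with $\dim\mathcal V\ge N_p-R$ and
$\mu=\sqrt{N_p}\,2^{-\xi-1}=\frac12\sqrt{F^*/T}$. Substituting in
Eq.~\eqref{eq:core} gives Eq.~\eqref{eq:a}.\qed

\subsection{Bounding the off-diagonal component}\label{app:off}

\begin{lemma}\label{lem:off}
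Outside a set of draws of probability at most $2^{-N}$,
Definition~\ref{def:eth} implies that, for all $a$ and all $t\ge0$,
\[
\norm{A_t(P_a-D_a)}\le8C\sqrt{t\,[N+\ln(1+t)]} .
\]
\end{lemma}

\emph{Proof---}Fix $a$ and an integer $m\ge1$, and let $Y=A_m(X_a)$. The entries
of $Y$ above the diagonal are independent and centred. So $\E Y^2$ is diagonal,
and by condition 2,
\[
(\E Y^2)_{ii}
=\sum_{j\ne i}(\sigma^a_{ij})^2\Big|\int_0^me^{i\omega_{ij}s}ds\Big|^2
\le2\int_0^m\!ds\;\mathrm{Re}\!\int_0^s\!ds'\,G^c_a(s';E_i)\le2Cm .
\]
Write $Y=\sum_\nu g_\nu Y_\nu$, with independent real standard Gaussians $g_\nu$
and fixed Hermitian matrices $Y_\nu$. Then $\sum_\nu Y_\nu^2=\E Y^2\preceq2Cm$.

For $\theta>0$, the matrix $\exp(\theta g_\nu Y_\nu-\theta^2Y_\nu^2/2)$ has
expectation equal to the identity, as one sees by diagonalizing $Y_\nu$. The
Golden--Thompson inequality~\cite{GT} states that
$\Tr e^{U+V}\le\Tr(e^Ue^V)$ for Hermitian $U,V$. It lets us split off and
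average one $\nu$ at a time, giving
\[
\E\Tr\exp\sum_\nu\big(\theta g_\nu Y_\nu-\theta^2Y_\nu^2/2\big)\le\Tr1\le2^N .
\]
Hence $\E e^{\theta\lambda_{\max}(Y)}\le2^Ne^{\theta^2Cm}$. Markov's inequality
with $\theta=y/(2Cm)$, applied to $Y$ and to $-Y$, yields
\[
\Pr[\norm Y\ge y]\le2^{N+1}e^{-y^2/(4Cm)} .
\]
At $y=y_m=4\sqrt{Cm(N+\ln m)}$, the right side is $2^{N+1}e^{-4N}m^{-4}$. Its
sum over all $m$, and over the fewer than $4^N$ values of $a$, is below
$2^{-N}$.

Exclude these events, and note that $\norm{P_a-D_a}\le2$. For $t\ge1$, condition
1 at $m=\lfloor t\rfloor$ gives $\norm{A_t(P_a-D_a)}\le y_m+C+2$. For $t<1$ the
norm is at most $2t$. Both bounds are at most $7C\sqrt{t\,[N+\ln(1+t)]}$.\qed

\emph{Remark on the exceptional set.} DOS use the density of states to bound
$\sigma^a_{ij}\le e^{-cN}$, and obtain a doubly exponentially small failure
probability. The same holds here. Under that bound, $\norm Y$ is a
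$\Lambda$-Lipschitz function of $(g_\nu)$ with $\Lambda=\sqrt2\,me^{-cN}$, and
its median is at most $y_m$. Such a function exceeds its median by more than $s$
with probability at most $e^{-s^2/(2\Lambda^2)}$~\cite{Led}. The constant $8$ in
the lemma leaves room for $s=\sqrt m$. So for times up to $e^{cN}$, the
probability $2^{-N}$ may be replaced by $N_pe^{cN}\exp(-e^{cN}/4)$.

\subsection{Cancelling the diagonal component}

\begin{lemma}\label{lem:diag}
Assume Eq.~\eqref{eq:deriv}. Let $\xi\ge2$ and
$R=\max\{\xi,2B\Delta\xi^{\gamma+1}\}$. There is a subspace of
$\mathbb R^{N_p}$ of codimension at most $R$ whose unit vectors satisfy
$|\langle H(\bv)\rangle_\beta|\le\sqrt{N_p}\,2^{-\xi-1}$ on $[\beta_1,\beta_2]$.
\end{lemma}

\emph{Proof---}Let $q=\lfloor R\rfloor$, $n=\lfloor\xi\rfloor\le q$ and
$h=\Delta/(q+1)\le1/(2B\xi^{\gamma+1})$. Require
$g(\beta)=\langle H(\bv)\rangle_\beta$ to vanish at
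$\beta_1+h,\dots,\beta_1+qh$. These are $q$ linear conditions on $\bv$.

For any $\beta$ in the range, the $j$th nearest of these zeros is within
distance $jh$. By the Lagrange remainder formula (that is, by Rolle's theorem)
at the $n$ nearest zeros,
\[
|g(\beta)|\le\frac{\max|g^{(n)}|}{n!}\prod_{j=1}^n(jh)
\le\sqrt{N_p}\,(n^\gamma Bh)^n\,n!\le\sqrt{N_p}\,\frac{n!}{(2\xi)^n} .
\]
The last fraction is at most $2^{-\xi-1}$. For $n\ge3$ this follows from
$n!/n^n\le1/4$, and for $n=2$ from $2^\xi\le\xi^2$ on $[2,3]$.\qed

This completes the proofs of the three theorems of Ref.~\cite{DOS}.

\subsection{Removing the assumption on thermal derivatives}\label{app:free}

A thermal average can change quickly only where the log-partition function is
strongly curved, and its total curvature is at most $2N_p$. We can therefore
afford to place extra zeros there.

\begin{lemma}\label{lem:free}
For every $\bu\in[-1,1]^{N_p}$, there is a subspace of dimension at least
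$N_p/4$ whose unit vectors satisfy $|\langle H(\bv)\rangle_\beta|\le\mu_0$ on
$[\beta_1,\beta_2]$, with $\mu_0$ as in Eq.~\eqref{eq:b}.
\end{lemma}

\emph{Proof---}The function $\phi(\beta)=\ln\Tr e^{-\beta H}$ is convex on
$\mathbb R$, and $|\phi'|\le\norm H\le N_p$. Put $b_j=\beta_1+j/6$. For
$0\le j\le\lceil6\Delta\rceil$, define
\[
\delta_j=\phi(b_{j+1})-2\phi(b_j)+\phi(b_{j-1})\ge0,\qquad
n_j=\Big\lfloor\frac{N_p}{24\Delta+8}+\frac{\delta_j}{\ln2}\Big\rfloor .
\]
The sum of the $\delta_j$ telescopes and is at most $N_p/3$. There are at most
$6\Delta+2$ indices, so $\sum_jn_j\le N_p/4+N_p/(3\ln2)\le3N_p/4$. Require the
entire function $z\mapsto\Tr(H(\bv)e^{-zH})$ to vanish to order at least $n_j$
at each $b_j$. These are $\sum_jn_j$ real linear conditions on $\bv$.

Given $\beta\in[\beta_1,\beta_2]$, choose $j$ with $|\beta-b_j|\le1/12$, and let
$\ell$ be the tangent line to $\phi$ at $b_j$. The function $\phi-\ell$ is
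convex and nonnegative, and its values at $b_{j\pm1}$ add up to $\delta_j$. So
$0\le\phi-\ell\le\delta_j$ on $[b_{j-1},b_{j+1}]$. On the disc
$|z-b_j|\le1/6$, the function $\Phi(z)=e^{-\ell(z)}\Tr(H(\bv)e^{-zH})$ thus
obeys
\[
|\Phi(z)|\le\norm{H(\bv)}\,e^{(\phi-\ell)(\mathrm{Re}\,z)}
\le\sqrt{N_p}\,e^{\delta_j}.
\]
The Schwarz lemma, that is, the maximum principle for $\Phi(z)/(z-b_j)^{n_j}$,
now gives
\[
|\langle H(\bv)\rangle_\beta|=e^{\ell(\beta)-\phi(\beta)}|\Phi(\beta)|
\le\sqrt{N_p}\,e^{\delta_j}2^{-n_j}\le\mu_0,
\]
as claimed.\qed

\end{document}
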